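# Control Effort of Sign-Preserving Fixed-Time Gradient Flows: Sharp Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-time gradient flows (FxTGFs) $\dot x=-g(\nabla f(x))$ can be made arbitrarily fast by raising the gain, but this leaves their control effort $\int\|\dot x\|dt$ unchanged. We determine the worst-case effort over the sign-preserving protocols in the unified design of Shi, Xu, Wen and Cao. For strongly convex costs with $n\ge2$ variables and condition number $\kappa$, the worst ratio of effort to initial distance is, up to absolute factors, $\sqrt n\,\big((1+\kappa)^2/4\kappa\big)^{\Theta(n)}$. It is polynomial in $n$ exactly when $\kappa-1=O(\sqrt{\log n/n})$. For large $\kappa$, its growth rate per variable is of order $\sqrt\kappa$. Exponential effort occurs for every $\kappa>1$, even with quadratic costs and component-wise protocols. If the component functions are nondecreasing, however, the worst case falls to order $\sqrt n$, no matter how the gains and exponents of the agents differ. The upper bounds rest on Lyapunov functions, which in the general case do not depend on the protocol.

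## I. Introduction

Nonlinear gradient flows can solve an optimization problem in finite time. Normalized and signed flows with this property were studied in [2]. Using fixed-time (FxT) stability [3], the flows of [4] have a settling time that is bounded uniformly in the initial state. Shi, Xu, Wen and Cao [1] unify these designs. They admit any sign-preserving protocol $g$ with suitable lower bounds on $y^Tg(y)$, and they obtain distributed algorithms when $g$ acts component-wise.

The protocols in [1] are compared by settling time and regret. Both are halved when $g$ is doubled. The control effort, which is the length of the trajectory, cannot be reduced in this way. Moreover, the settling-time proof in [1] makes no use of sign preservation. It is therefore natural to ask: *does sign preservation limit the control effort, and how large can the effort be?*

Path length is well studied for the classic gradient flow. It is bounded in terms of the dimension for quasiconvex costs [5], and by $\sqrt\kappa$ times the initial distance for strongly convex ones [6], [7]. The latter argument extends to flows whose velocity makes a uniformly acute angle with $-\nabla f$ [8]. Sign-preserving protocols satisfy no such uniform condition. Recent work on prescribed-time regulation [9] concerns the gain needed to meet a deadline, which is a different quantity.

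The closest earlier result is due to Güntürk and Thao [10]. They prove that relaxed projections onto finitely many suitably regular subspaces, applied in any order, produce a path of finite length. This covers discrete coordinate steps on a quadratic cost, and it was extended to polyhedral cones in [11]. For merely smooth convex costs, coordinate descent may fail to converge [12]. To our knowledge, the worst-case order of the length has not been determined, even for quadratics. Our contributions are as follows.

1. The worst-case effort ratio lies between $(\kappa/450)^{(n-1)/2}$ and $(16\kappa)^{n/2}$. The upper bound also covers disturbed flows.
2. For $\kappa$ near one, the ratio is $\sqrt n\,e^{\Theta((\kappa-1)^2n)}$ up to absolute factors. The lower bound is realized by a component-wise protocol on a quadratic cost. Together with item 1, this gives the order of the exponent for all $n$ and $\kappa$.
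3. For nondecreasing component-wise protocols, the worst-case ratio lies between $\sqrt n$ and $16\kappa\sqrt n$.

Section II formulates the problem, Section III states the results, Section IV gives applications, and Section V concludes. The longer proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Notation

Let $\langle n\rangle=\{1,\dots,n\}$, $J+i=J\cup\{i\}$ and $s_+=\max\{s,0\}$. The Euclidean norm is $\|\cdot\|$, the unit coordinate vectors are $e_i$, and $\odot$ is the entrywise product. The restriction of a vector $v$ to $J$ is $v_J$. We always write $y=\nabla f(x)$. The letters $c,C$ denote positive absolute constants.

A map $g:\mathbb R^n\to\mathbb R^n$ is *sign-preserving* if $g_i(y)$ has the sign of $y_i$ for all $i$ and $y$. It is *component-wise* if each $g_i$ depends only on $y_i$. A component-wise map is *monotone* if each $g_i$ is nondecreasing.

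### B. Nonsmooth Analysis

Solutions are understood in the sense of Filippov [13], and $\mathcal F[g]$ denotes the Filippov set-valued map.

**Assumption 1.** The cost $f$ is $\mu$-strongly convex, $\nabla f$ is $L$-Lipschitz, and $L/\mu\le\kappa$.

The minimizer is $x^*$ and the minimum is $f^*$. Replacing $f$ by $f/\mu$ and $g$ by $g(\mu\,\cdot)$ does not change the flow, so we take $\mu=1$. Then [14, Sec. 2.1]

$$\max\Big\{\|x-z\|^2,\ \frac{\|\nabla f(x)-\nabla f(z)\|^2}{\kappa}\Big\}\le2\big(f(x)-f(z)-\nabla f(z)^T(x-z)\big)\le\kappa\|x-z\|^2.\tag{1}$$

**Lemma 1.** Let $x(t)$ be absolutely continuous and let $Z(t)=\{i:y_i(t)=0\}$. For almost every $t$,

$$\|\dot x\|^2\le\dot x^T\dot y,\qquad\|\dot x\|\le\sqrt\kappa\,\|\dot x_{Z^c}\|.$$

*Proof.* Symmetrizing (1) and taking difference quotients gives $\max\{\|\dot x\|^2,\|\dot y\|^2/\kappa\}\le\dot x^T\dot y$. Since $\dot y_Z=0$ almost everywhere, $\dot x^T\dot y\le\|\dot x_{Z^c}\|(\kappa\,\dot x^T\dot y)^{1/2}$. ∎

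For $J\subseteq\langle n\rangle$, let $z_J(x)$ minimize $f$ over the points that agree with $x$ outside $J$. Put

$$D_J(x)=\sqrt{2\big(f(x)-f(z_J(x))\big)}.$$

**Lemma 2.** The function $D_J$ is $\sqrt\kappa$-Lipschitz, and $\|x-z_J\|\le D_J\le\|y_J\|\le\sqrt\kappa D_J$. Where $D_J>0$, it is continuously differentiable and $\partial_iD_J=y_i/D_J$ for $i\in J$. Moreover,

$$D_{J+i}\le2\sqrt\kappa\,D_J+|y_i|.\tag{2}$$

*Proof.* The vector $\nabla f(z_J)$ vanishes on $J$, so $D_J^2$ is the middle term of (1) with $z=z_J$. Hence $\|x-z_J\|\le D_J$ and $\|y-\nabla f(z_J)\|\le\sqrt\kappa D_J$. By Danskin's theorem, $\nabla D_J^2=2(y-\nabla f(z_J))$. Strong convexity on coordinate slices gives $D_J\le\|y_J\|$ and

$$D_{J+i}^2-D_J^2\le|\partial_if(z_J)|^2\le(|y_i|+\sqrt\kappa D_J)^2,$$

which implies (2). ∎

### C. Problem Formulation

Fix $p\in[0,1)$ and $q>1$. The following is the protocol class of [1, Def. 1 and Assumption 3].

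**Definition 1.** A protocol $g$ is *admissible* if $g=g_p+g_q$, where each $g_r$, $r\in\{p,q\}$, is measurable, locally essentially bounded and sign-preserving, and there is $\sigma_r>0$ with $\eta^Ty\ge\sigma_r\|y\|^{1+r}$ for all $y$ and all $\eta\in\mathcal F[g_r](y)$.

One example is $g^0(y)=\operatorname{sign}(y)\odot(|y|^p+|y|^q)$. A measurable, locally bounded, sign-preserving component-wise map is also admissible if $|g_i(z)|/(1+|z|^q)$ is bounded away from zero for $z\ne0$. For such a map, take $g_p=g_q=g/2$.

Consider the system

$$\dot x=-u+d(t),\qquad u\in\mathcal F[g\circ\nabla f](x),\qquad x(0)=x_0,\tag{3}$$

where the disturbance $d$ is locally integrable. When $d=0$, every admissible protocol reaches $x^*$ in fixed time [1, Thm. 1]. Sign preservation and continuity of $\nabla f$ give

$$u_iy_i\ge0\quad\text{for all }i\text{ and almost all }t.\tag{4}$$

We study the *worst-case effort ratio*

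$$\Lambda_n(\kappa)=\sup\frac{\int_0^\infty\|u(t)\|\,dt}{\|x_0-x^*\|}.$$

The supremum is over all costs satisfying Assumption 1, all admissible $g$, all $x_0\ne x^*$, and all solutions with $d=0$. Restricting it to monotone component-wise protocols defines $\Lambda_n^{\rm mon}(\kappa)$.

**Example 1.** Let $f=\frac12\|x\|^2$, $x_0=(1,\dots,1)$ and $g_i(z)=\operatorname{sign}(z)(M^i+(|z|-1)_+^q)$. As $M\to\infty$, the coordinates move one after another and the effort tends to $n$. Hence $\Lambda_n(\kappa)\ge\Lambda_n^{\rm mon}(\kappa)\ge\sqrt n$.

**Remark 1.** Without sign preservation, the supremum is infinite. For $f=\frac12\|x\|^2$ on $\mathbb R^2$, add $M(-y_2,y_1)$ to a radial protocol. The settling time and the regret are unchanged, while the effort tends to infinity with $M$.

## III. Control Effort of FxTGFs: Upper Bounds, Lower Bounds and Monotonicity

### A. General Sign-Preserving Protocols

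We first give a bound that is independent of the protocol.

**Theorem 1.** Under Assumption 1, every solution of (3) with admissible $g$ satisfies, for all $T>0$,

$$\int_0^T\|u\|\,dt\le(16\kappa)^{n/2}\Big(\|x_0-x^*\|+2\int_0^T\|d\|\,dt\Big).$$

*Proof.* See Appendix A.

The growth rate $\sqrt\kappa$ per variable cannot be improved.

**Theorem 2.** For all $n\ge2$ and $\kappa\ge1$, we have $\Lambda_n(\kappa)\ge(\kappa/450)^{(n-1)/2}$. If $p>0$, continuous protocols suffice.

*Proof.* See Appendix B.

**Remark 2.** Arguing through subfamilies of the constraints is an established idea for products of projections [10], [15]. In Appendix A, all subfamilies enter one explicit Lyapunov function. This allows nonquadratic costs, simultaneous motion and sliding modes.

### B. Well-Conditioned Costs

Theorems 1 and 2 leave open whether the effort is moderate when $\kappa$ is close to one. The next two results settle this.

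**Theorem 3.** For $1\le\kappa\le2$, we have $\Lambda_n(\kappa)\le C\sqrt n\,e^{C(\kappa-1)^2n}$.

*Proof.* See Appendix C.

**Theorem 4.** For $1\le\kappa\le2$, we have $\Lambda_n(\kappa)\ge c\sqrt n\,e^{c(\kappa-1)^2n}$. This remains true if only quadratic costs and component-wise protocols are allowed.

*Proof.* See Appendix D.

Combining the four bounds gives the main result.

**Theorem 5.** Let $\chi=(1+\kappa)^2/(4\kappa)$. For all $n\ge2$ and $\kappa\ge1$,

$$c\sqrt n\,\chi^{cn}\le\Lambda_n(\kappa)\le C\sqrt n\,\chi^{Cn}.$$

In particular, $\Lambda_n(\kappa_n)$ is bounded by a polynomial in $n$ if and only if $\kappa_n-1=O(\sqrt{\log n/n})$.

*Proof.* For $\kappa\le2$, $\log\chi$ is comparable to $(\kappa-1)^2$, so Theorems 3 and 4 apply. For $\kappa\ge2$, we have $16\kappa\le\chi^C$, and Theorem 1 gives the upper bound. For $2\le\kappa\le450^2$, the lower bound follows from $\Lambda_n(\kappa)\ge\Lambda_n(2)$. For larger $\kappa$, Theorem 2 gives $\Lambda_n(\kappa)\ge\kappa^{n/8}\ge\sqrt n\,\chi^{n/16}$. ∎

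### C. Monotone Component-Wise Protocols

The protocol behind Theorem 4 speeds up when the local gradient becomes small. Excluding this behavior removes the exponential growth.

**Theorem 6.** For all $n\ge1$ and $\kappa\ge1$,

$$\sqrt n\le\Lambda_n^{\rm mon}(\kappa)\le16\kappa\sqrt n.$$

*Proof.* See Appendix E.

**Remark 3.** If all agents use the same odd monotone function, a polynomial bound already follows from an angle condition as in [8]. Theorem 6 allows unrelated functions $g_i$, including asymmetric and discontinuous ones. For these, the angle between $u$ and $\nabla f$ can be arbitrarily close to $\pi/2$.

## IV. Applications

### A. Distributed Solution of Linear Equations

In [1, Sec. IV-B], $N$ agents on a connected undirected graph solve $Ax=b$, $x\in\mathbb R^n$, by a component-wise FxTGF. The cost is the sum of the Laplacian disagreement and the squared local residuals. Its Hessian is positive definite when $A$ has full column rank, so Theorem 6 applies.

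**Corollary 1.** Suppose that $Ax=b$ has a unique solution, and let $\kappa$ be the condition number of this Hessian. If every agent chooses its own admissible monotone protocol, the effort of the stacked state is at most $16\kappa\sqrt{Nn}$ times its initial distance from the solution.

### B. Equality Constraints and Asynchronous Updates

Consider the projected flow $\dot x=-Pg(P^T\nabla f(x))$ of [1], started at a feasible point $x_0$. Let the columns of $P$ be an orthonormal basis of the null space of the constraint matrix. Then $z\mapsto f(x_0+Pz)$ satisfies Assumption 1. Theorems 5 and 6 therefore hold with $n$ replaced by the dimension of that null space.

The proofs of Theorems 1 and 3 use the protocol only through (4). They also bound the total step length of coordinate descent in any order, provided that no step passes the minimizer on its line. The paths in Appendix B are of this kind, so the rate $\sqrt\kappa$ per variable is sharp there as well.

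## V. Conclusion

Sign preservation bounds the control effort of an FxTGF independently of the protocol. The worst case is exponential in the dimension for every $\kappa>1$, and its exponent has been determined up to absolute constants. Monotone component functions reduce the worst case to order $\sqrt n$.

The constants have not been optimized. For fixed $n$, Theorems 1 and 2 differ by a factor of order $\sqrt\kappa$, and the best dependence on $\kappa$ in Theorem 6 is not determined. Costs that satisfy only the Polyak–Łojasiewicz inequality are not covered.

## Appendix

### A. Proof of Theorem 1

Let $\theta=4\sqrt\kappa$ and define

$$A_k(x)=\min_{|J|\ge k}\theta^{k-|J|}D_J(x),\qquad V(x)=\sum_{k=1}^n\theta^kA_k(x).$$

Taking $J=\langle n\rangle$ gives

$$0\le V(x)\le\tfrac{16}{15}\theta^n\sqrt\kappa\,\|x-x^*\|.\tag{5}$$

Fix an ordering of the subsets of $\langle n\rangle$. Let $J_k$ be the first minimizer for $A_k$, and put $J_0=\emptyset$. With this rule, $|J_k|=l$ implies $J_l=J_k$.

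At almost every time, $\dot A_k=\theta^{k-|J_k|}\dot D_{J_k}$, and this derivative is zero if $D_{J_k}=0$. Thus $\dot V=G^T\dot x$, where

$$G=\sum_{k:\,D_{J_k}>0}\theta^{2k-|J_k|}\nabla D_{J_k},\qquad\|G\|\le\theta^{n+1}/3.$$

Fix $i$ with $y_i\ne0$, and let $k\in\{0,\dots,n-1\}$ be the largest index with $i\notin J_k$. Minimality gives $D_{J_k+i}\ge\theta D_{J_k}$. Combining this with (2),

$$A_{k+1}\le D_{J_k+i}\le2|y_i|.$$

By Lemma 2, all terms of $G_i$ with index above $k$ have the sign of $y_i$. For $l=|J_{k+1}|$, we have $D_{J_l}=\theta^{l-k-1}A_{k+1}$. The term with index $l$ therefore has modulus

$$\theta^l|y_i|/D_{J_l}\ge\theta^{k+1}/2.$$

The terms with index at most $k$ have total modulus at most $\sqrt\kappa\sum_{j=1}^k\theta^j\le\theta^{k+1}/3$. Hence

$$\operatorname{sign}(y_i)G_i\ge\begin{cases}\theta/2,&k=0,\\ \theta^{k+1}/6\ge\sqrt\kappa\,\theta/2,&k\ge1.\end{cases}$$

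If the set $Z$ of Lemma 1 is nonempty, then $A_1=0$ and $J_1\subseteq Z$. In that case $k\ge1$ for every $i\notin Z$, and Lemma 1 gives $\|u\|\le\sqrt\kappa\|u_{Z^c}\|+2\sqrt\kappa\|d\|$. Whether or not $Z$ is empty, (4) now yields

$$\dot V\le-\frac\theta2\big(\|u\|-2\sqrt\kappa\|d\|\big)+\frac{\theta^{n+1}}3\|d\|.$$

Integrating and using (5),

$$\int_0^T\|u\|\,dt\le\tfrac8{15}\theta^n\|x_0-x^*\|+\big(\tfrac12\theta+\tfrac23\theta^n\big)\int_0^T\|d\|\,dt.$$

This implies the theorem. ∎

### B. Proof of Theorem 2

The claim is trivial for $\kappa\le450$. Let $\omega=\sqrt{2\kappa/25}\ge6$.

*1) Reduction to staircases.* A *staircase* is a finite polygonal path whose segments are parallel to coordinate axes, such that the directional derivative of $f$ is strictly negative on each closed segment. Small translates of a staircase are staircases. Any point can be led arbitrarily close to the minimizer by a staircase: repeatedly take a step $-y_ie_i/(2L)$ in a coordinate with largest $|y_i|$. The same holds with some coordinates fixed.

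We show that admissible protocols can have effort at least the length of a given staircase, minus an arbitrarily small amount. Mollifying the corners gives a smooth curve $\zeta$ with the same endpoints and almost the same length. By strict descent, $\zeta'=-b\odot\nabla f(\zeta)$ for a nonnegative Lipschitz vector function $b$, and $(f\circ\zeta)'$ is negative and bounded away from zero. Thus $b=a(f(\zeta))$ for a bounded Lipschitz map $a:\mathbb R\to[0,\infty)^n$.

Since $\nabla f$ is a homeomorphism, the protocol

$$g(y)=g^0(y)+M\,a\big(f((\nabla f)^{-1}(y))\big)\odot y$$

is admissible. It is continuous when $p>0$. In the time variable $Mt$, its flow is an $O(1/M)$ perturbation, on the initial sublevel set, of the locally Lipschitz equation solved by $\zeta$. By Gronwall's inequality, all solutions from $\zeta(0)$ converge uniformly to $\zeta$ on its parameter interval as $M\to\infty$. Length is lower semicontinuous, which proves the reduction.

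*2) The cost.* On $\mathbb R^k$, put $r_j=x_j-\frac12x_{j+2}$, where $x_{k+1}=x_{k+2}=0$. Let

$$f_k=\frac12\sum_{j=1}^kr_j^2+\frac12\sum_{j=2}^k(\omega r_{j-1}-r_j)_+^2.$$

The map $x\mapsto r$ has singular values in $[\frac12,\frac32]$. The condition number of $f_k$ is therefore at most $9(1+(\omega+1)^2)\le\frac{25}2\omega^2=\kappa$.

Let $\ell_k$ be the supremum of the lengths of staircases for $f_k$, in the coordinates $x$, that start at the point with $r=e_{k-1}$. We claim that

$$\ell_2\ge\omega/3,\qquad\ell_k\ge(\omega/6)\,\ell_{k-1}\quad(k\ge3).\tag{6}$$

*3) Outward motion.* From $r=e_{k-1}$, increase $x_k$ by $s$. Then $r_k=s$ and, if $k\ge3$, $r_{k-2}=-s/2$. For $0\le s\le\omega/3$,

$$\frac{df_k}{ds}\le s+\frac s4+\frac s4-(\omega-s)<0.$$

This gives $\ell_2\ge\omega/3$. For $k\ge3$, stop at $r_k=\omega/3$. With $x_k$ fixed, the minimizer has $r'=(r_1,\dots,r_{k-1})=0$, and a staircase brings us arbitrarily close to it.

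*4) Return in small steps.* Fix $\eta>0$ and $\lambda<\ell_{k-1}$, and let $s>0$ be small in terms of $\eta$ and $\omega$. Suppose that $r_k\ge\eta$ and $r'=0$. Decreasing $x_k$ by $t\in[0,s]$ gives the cost

$$\tfrac12(r_k-t)^2+\tfrac18(1+\omega^2)t^2,$$

whose derivative in $t$ is negative. The step ends at $r'=\frac s2e_{k-2}$.

By homogeneity, $f_{k-1}$ has a staircase from this point of length at least $\lambda s/2$. It can be continued to end arbitrarily close to $r'=0$. Along it, $r_{k-1}^2\le2f_{k-1}\le(1+\omega^2)s^2/4$, so $\omega r_{k-1}<r_k$. In this region, $f_k$ is the sum of $r_k^2/2$ and $f_{k-1}$ evaluated at $r'$. The path is thus also a staircase for $f_k$.

All inequalities used are strict, so the construction also works when $r'$ starts sufficiently close to zero. We repeat it, finitely many times, until $r_k<\eta$. The total length is at least $(\omega/3-\eta)\lambda/2$, which proves (6).

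Hence $\ell_n\ge2(\omega/6)^{n-1}$. The initial point has norm at most $2$, and $(\omega/6)^2=\kappa/450$. ∎

### C. Proof of Theorem 3

Let $\epsilon=\kappa-1$. By Theorem 1, we may assume $\epsilon\le2^{-16}$. Put

$$m=\min\{n,\lfloor2^{-31}\epsilon^{-2}\rfloor\},\qquad\delta=\epsilon\sqrt{8m}\le2^{-14},\qquad N=\lceil n/m\rceil,$$

with $m=n$ if $\epsilon=0$. Then $N\le1+2^{32}\epsilon^2n$. It suffices to bound the effort by $2^{N+15}\sqrt m\,\|x_0-x^*\|$. Adding decoupled coordinates that rest at zero, we assume $n=Nm$.

*1) A smoothed $\ell_1$-norm of the gradient.* For $K\subseteq\langle n\rangle$ and $\gamma>0$, let $h$ minimize $f(x-h)$ over the vectors supported on $K$ with $\|h\|_\infty\le\gamma$. Put $P_K(x,\gamma)=f(x)-f(x-h)$. Fix a small $\gamma_0>0$ and define

$$W_K(x)=\min_{\gamma\ge\gamma_0}\Big\{\frac{P_K(x,\gamma)}\gamma+4m\gamma\Big\}.$$

For $f=\frac12\|x\|^2$, $P_K$ is the classical Huber function. For each $K$, choose a minimizing $\gamma=\gamma_K$, and note that $\gamma_K\le W_K/(4m)$.

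Let $\bar y=\nabla f(x-h)$. The map $\nabla f-\mathrm{id}$ is $\epsilon$-Lipschitz, so

$$y=\bar y+h+w,\qquad\|w\|\le\epsilon\|h\|.$$

For $i\in K$, optimality of $h$ gives $\bar y_i=0$ if $|h_i|<\gamma$, and $\bar y_ih_i\ge0$ otherwise. Consequently $h_i$ is $y_i-w_i$ clipped to $[-\gamma,\gamma]$, and $h^T\bar y=\gamma\|\bar y_K\|_1$.

By Danskin's theorem, $P_K$ is continuously differentiable, with $\nabla_xP_K=h+w$ and $\partial_\gamma P_K=h^T\bar y/\gamma$. Hence $\partial_\gamma(P_K/\gamma)=-\beta/\gamma^2$, where $\beta=P_K-h^T\bar y$ lies in $[\frac12\|h\|^2,\|h\|^2]$ by (1). Minimality of $\gamma$ now gives

$$\|h\|^2\le8m\gamma^2,\qquad\text{and}\qquad\|h\|^2\ge4m\gamma^2\ \text{ if }\gamma>\gamma_0.\tag{7}$$

In particular, $\|w\|\le\delta\gamma$. Put $\xi^K=(h+w)/\gamma$. We need three properties.

**(a)** If $i\notin K$, then $|\xi_i^K|\le\delta$. If $i\in K$, then $\operatorname{sign}(y_i)\xi_i^K\ge\min\{\frac12,|y_i|/\gamma_K\}$, and $\xi_i^K=0$ when $y_i=0$.

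The first assertion holds because $h_i=0$. For $i\in K$ with $|h_i|<\gamma$, we have $\xi_i^K=y_i/\gamma$. If $|h_i|=\gamma$, then $y_i$ and $\xi_i^K$ both have the sign of $h_i$, and $|\xi_i^K|\ge1-\delta$.

**(b)** If $i\notin K$, then $W_{K+i}\le W_K+|y_i|+\delta\gamma_K$.

Indeed, convexity and optimality of $h$ give $P_{K+i}\le P_K+\gamma|\bar y_i|$, and $\bar y_i=y_i-w_i$.

**(c)** If $\lambda\ge16W_K/m$, then $\sum_{i\in K}\min\{y_i^2,\lambda^2\}\le m\lambda^2/4$.

Indeed, $\|h+w\|^2\le32m\gamma^2\le2W_K^2/m$ and $\|\bar y_K\|_1\le P_K/\gamma\le W_K$. The sum is at most $2\|h+w\|^2+2\lambda\|\bar y_K\|_1\le4W_K^2/m+2\lambda W_K$.

*2) The Lyapunov function.* Define

$$\tau_j=\frac1m\min_{|K|\ge jm}2^{\,j-|K|/m}W_K\qquad(0\le j\le N),$$

$$B_j=\min\Big\{\frac{m\tau_j}2,\ \min_{|K|\le jm}\Big[W_K+(jm-|K|)\frac{\tau_j}4\Big]\Big\},\qquad V=\sum_{j=1}^N2^j(m\tau_j+B_j).$$

Then $0<\tau_0\le4\gamma_0$ and $\tau_{j+1}\ge2\tau_j$. Let $K_j$ be the first minimizer for $\tau_j$ in a fixed ordering of the subsets. If $l\ge j$ and $|K_j|\ge lm$, then $K_l=K_j$ and $\tau_l=2^{l-j}\tau_j$.

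If $B_j<m\tau_j/2$, let $L_j$ attain the inner minimum in $B_j$. Then $W_{L_j}<m\tau_j/2$, so $|L_j|<jm$ and $\gamma_{L_j}\le\tau_j/8$. Otherwise $L_j$ is undefined, and terms containing it are omitted below.

If $i\notin K_j$, minimality gives $W_{K_j+i}\ge2^{1/m}W_{K_j}$, and (b) yields $|y_i|\ge W_{K_j}/(2m)\ge\tau_j/2$. If $i\notin L_j$, minimality gives $W_{L_j+i}\ge W_{L_j}+\tau_j/4$, and (b) yields $|y_i|\ge\tau_j/8$. Thus

$$|y_i|<\tau_j/8\quad\Longrightarrow\quad i\in K_j\ \text{ and }\ i\in L_j.\tag{8}$$

The function $V$ is Lipschitz. Freezing all minimizing sets and all $\gamma_K$ gives a continuously differentiable upper bound for $V$ that is exact at $x$. Therefore $\dot V=G^T\dot x$ almost everywhere, with

$$G=\sum_{j=1}^N2^j\big(\alpha_j\xi^{K_j}+\xi^{L_j}\big),\qquad1\le2^{|K_j|/m-j}\alpha_j\le\tfrac32.$$

*3) Descent in each coordinate.* If $8|y_i|<\tau_0$, then (8) and (a) give $G_iy_i\ge0$, with $G_i=0$ when $y_i=0$.

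Otherwise choose $j\in\{1,\dots,N+1\}$ with $\tau_{j-1}\le8|y_i|<\tau_j$, where $\tau_{N+1}=\infty$. By (8) and (a), the terms with index at least $j$ contribute nonnegatively to $\operatorname{sign}(y_i)G_i$. The negative contributions of the other terms have total modulus at most $\frac52\delta2^j\le2^{j-12}$. We show that one term contributes at least $2^{j-11}$.

*Case 1: $j=N+1$.* Here $K_N=\langle n\rangle$ and $\gamma_{K_N}\le\tau_N/4\le2|y_i|$. The term $2^N\alpha_N\xi^{K_N}$ contributes at least $2^{j-2}$.

*Case 2: $j\le N$ and $\tau_j\le256\tau_{j-1}$.* Let $l=\lfloor|K_j|/m\rfloor$. Then $K_l=K_j$ and $\alpha_l\ge\frac12$. Also

$$\gamma_{K_l}\le W_{K_j}/(4m)\le2^{l-j-1}\tau_j\le2^{l-j+10}|y_i|.$$

The term $2^l\alpha_l\xi^{K_l}$ contributes at least $2^{j-11}$.

*Case 3: $j\le N$ and $\tau_j>256\tau_{j-1}$.* The set $K'=K_{j-1}$ satisfies $(j-1)m\le|K'|<jm$, since otherwise $\tau_j=2\tau_{j-1}$. Hence $W_{K'}\le2m\tau_{j-1}$. Testing $B_j$ with $K'$ shows that $B_j<m\tau_j/2$, so $L_j$ is defined and contains $i$.

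By (8) and property (c) for $K'$ with $\lambda=\tau_j/8$, we have $|K'\setminus L_j|\le m/4$. It follows that $|L_j\setminus K'|\le5m/4$.

Suppose that $\gamma=\gamma_{L_j}\ge32\tau_{j-1}$. Then $\gamma\ge16W_{K'}/m>\gamma_0$, and (c) for $K'$ with $\lambda=\gamma$ gives

$$\sum_{l\in L_j}\min\{y_l^2,\gamma^2\}\le\tfrac32m\gamma^2.$$

By the clipping formula, the vector $h$ belonging to $L_j$ satisfies $\|h\|\le(\sqrt{3m/2}+\delta)\gamma<2\sqrt m\,\gamma$. This contradicts (7). Thus $\gamma_{L_j}<32\tau_{j-1}\le256|y_i|$, and $2^j\xi^{L_j}$ contributes at least $2^{j-8}$.

In all cases, $\operatorname{sign}(y_i)G_i\ge2^{j-12}\ge2^{-11}$.

*4) Integration.* By (4) and $\tau_0\le4\gamma_0$,

$$\dot V\le-2^{-11}\sum_{i:\,|y_i|\ge\gamma_0}|u_i|.$$

Let $R=\|x_0-x^*\|$. Since $f(x_0)-f^*\le R^2$, the choice $\gamma=R/(2\sqrt m)$ gives $W_{\langle n\rangle}(x_0)\le4\sqrt mR$ for small $\gamma_0$. Hence

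$$0\le V(x_0)\le\tfrac32\sum_{j=1}^N2^{2j-N}W_{\langle n\rangle}(x_0)\le2^{N+3}\sqrt m\,R.$$

Integrate and let $\gamma_0\downarrow0$. This gives $\int_0^\infty\|u_{Z^c}\|_1dt\le2^{N+14}\sqrt mR$, and Lemma 1 completes the proof. ∎

### D. Proof of Theorem 4

*1) The cost and the protocol.* Example 1 covers $\kappa=1$. Otherwise let $\epsilon=\min\{\epsilon_0,(\kappa-1)/5\}$, where $\epsilon_0$ is a small absolute constant. Choose a power of two $m$ with $16\le\epsilon^2m<32$. Example 1 also covers $n<m$, so assume $N=\lfloor n/m\rfloor\ge1$. We use $Nm$ coordinates and let the others rest, decoupled, at zero.

Write $x=(x^1,\dots,x^N)$ with blocks $x^k\in\mathbb R^m$, and let $(k,i)$ denote coordinate $i$ of block $k$. Let $U$ be a normalized Hadamard matrix, so that $U$ is orthogonal with entries $\pm m^{-1/2}$. Put

$$f(x)=\tfrac12x^THx=\tfrac12\|x\|^2-\epsilon\sum_{k<N}(x^{k+1})^TUx^k,\qquad b_k=\Big(\frac\epsilon{2\sqrt m}\Big)^{k-1}.$$

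Since $\|H-I\|\le2\epsilon$, the condition number is at most $1+5\epsilon\le\kappa$. For a large parameter $M$, define the admissible protocol

$$g_{k,i}(z)=\operatorname{sign}(z)\begin{cases}F_{k,i},&|z|\le b_k,\\ S_{k,i}+(|z|-3)_+^q,&|z|>b_k,\end{cases}$$

where

$$F_{k,i}=M^{(N-k+1)m+1-i},\qquad S_{k,i}=M^{-(N-k)m-i}.$$

The fast speeds $F_{k,i}\ge M$ decrease in lexicographic order. The slow speeds $S_{k,i}\le1/M$ increase from block to block and decrease within each block. The initial state has $y^1=(2,\dots,2)$ and $y^k=0$ for $k>1$, so $\|x_0\|\le4\sqrt m$.

*2) The limiting path.* Each coordinate is labeled *stuck* or *free*. Initially block 1 is stuck and the rest are free. A *round of block $k$* performs the following steps for $i=1,\dots,m$.

- **Creep.** Move $x_i^k$ in its descent direction until $|y_i^k|=b_k$. The other stuck coordinates stay fixed. The free coordinates move so that their partial derivatives remain zero.
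- **Slip.** Continue until $y_i^k=0$. Now only the free coordinates preceding $(k,i)$ lexicographically move to keep their partial derivatives zero. All other coordinates stay fixed. Then label $(k,i)$ free.
- **Recursion.** If $k<N$, label block $k+1$ stuck and perform a round of block $k+1$.

The path is one round of block 1. Every creep and slip is a straight segment. Along it, $y_i^k$ is affine in $x_i^k$, with slope at least $1-2\epsilon$ because the slope is a Schur complement of a principal submatrix of $H$. A slip in block $k$ leaves $y^l=0$ for $l\ge k+2$.

We claim that every stuck coordinate of block $k$ satisfies

$$|y_i^k|=(2+O(\epsilon))\,b_k\tag{9}$$

until its creep begins, with an absolute implied constant. This makes the path well defined. It also gives $\|y^l\|_\infty\le\frac52b_l$ for all $l$, since $y^{k+1}$ grows linearly from zero during a slip in block $k$. By continuity, it suffices to prove (9) as long as $\|y^l\|_\infty\le3b_l$ for all $l$.

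Let $\Delta$ denote the increment between two moments of a round of block $k$. Let $E$ be the set of coordinates outside block $k$ that are allowed to move between these moments. Since $\|H-I\|\le2\epsilon$, we have $\|\Delta x_E\|\le2\|\Delta y_E\|+4\epsilon\|\Delta x^k\|$. The diagonal blocks of $H$ are identities, so

$$\|\Delta y^k-\Delta x^k\|\le2\epsilon\|\Delta x_E\|\le4\epsilon\|\Delta y_E\|+8\epsilon^2\|\Delta x^k\|.\tag{10}$$

Across the slip of $(k,i)$, we have $\Delta y_E=0$. Moreover, $\Delta y^k$ agrees with $\pm b_ke_i$ on the moving coordinates of block $k$, and $\Delta x^k$ vanishes on the others. By (10), $\|\Delta x^k\mp b_ke_i\|\le10\epsilon^2b_k$. At the end of the slip, each entry of $y^{k+1}=-\epsilon U\Delta x^k$ therefore has modulus

$$\epsilon b_k/\sqrt m+O(\epsilon^3b_k)=(2+O(\epsilon))\,b_{k+1}.$$

Thus (9) holds when a round begins.

During a round of block $k$, the free coordinates of earlier blocks keep zero partial derivatives. Hence

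$$\|\Delta y_E\|\le6\sqrt m\sum_{l>k}b_l\le6\epsilon b_k,\qquad\|\Delta y^k\|\le6\sqrt m\,b_k\le36b_k/\epsilon.$$

Then (10) gives $\|\Delta y^k-\Delta x^k\|=O(\epsilon)b_k$. The partial derivative of a coordinate that has not moved thus changes by $O(\epsilon)b_k$. This proves (9).

Block $N$ has $m^N$ slips, each of length at least $b_N/2$. The length of the path is therefore at least

$$\tfrac12m\,(\epsilon\sqrt m/2)^{N-1}\ge m2^{N-2}.\tag{11}$$

*3) Realization.* We construct a Filippov solution that passes, in order, within $o(1)$ of the finitely many vertices of this path as $M\to\infty$. Constants in this step may depend on $n$ and $\epsilon$. Since $H$ is invertible, the Filippov set is the product of the scalar Filippov sets. At $y_i^k=0$, the scalar set is $[-F_{k,i},F_{k,i}]$.

We use the following consequence of Lemma 2, applied to $f/(1-2\epsilon)$. Suppose that all coordinates in $J$ are strictly inside their fast ranges, with fast speeds at least $F$, and that all other coordinates have speed at most $F/M$. For large $M$,

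$$\dot D_J\le-F+\sqrt{2n}\,F/M\le-F/2\qquad\text{whenever }D_J>0.\tag{12}$$

Assume that the state is within $o(1)$ of the start of the creep of $(k,i)$, and that all free partial derivatives are exactly zero. Let the stuck coordinates move at their slow speeds. Keeping the free partial derivatives zero requires velocities of size $O(1/M)$, which the Filippov set allows. Coordinate $(k,i)$ is at least $M$ times faster than every other stuck coordinate. The solution therefore follows the creep up to $o(1)$. By (9), the other stuck coordinates stay in their slow ranges.

For the slip, temporarily replace $g_{k,i}$ by $F_{k,i}\operatorname{sign}(\cdot)$ and take any Filippov solution. The preceding free coordinates have fast speeds at least $MF_{k,i}$, so (12) keeps their partial derivatives zero. The remaining coordinates other than $(k,i)$ have speed at most $F_{k,i}/M$. Hence $|y_i^k|$ decreases at rate at least $F_{k,i}/2$. In particular, it is below $b_k$ after the initial instant, so the solution also solves the original system. The slip lasts $O(1/F_{k,i})$, the remaining coordinates move by $O(1/M)$, and the solution follows the limiting segment up to $o(1)$. Again (9) keeps the other stuck coordinates in their slow ranges.

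After the slip, let $J$ be the set of coordinates that are free at the start of the next creep. Then $D_J=o(1)$, and all other coordinates are in their slow ranges. By (12), $D_J$ decreases to zero in time $o(1)$. The state changes by $o(1)$ meanwhile, because $\|x-z_J\|\le D_J$. This restores the assumption for the next creep.

By (11), for large $M$ the effort ratio is at least $\sqrt m\,2^{N-5}$. Since $n\le(N+1)m\le2^Nm$ and $N\ge n/(2m)$,

$$\sqrt m\,2^{N-5}\ge\sqrt n\,2^{N/2-5}\ge2^{-5}\sqrt n\,2^{\epsilon^2n/128}.$$

As $\epsilon\ge c(\kappa-1)$, the theorem follows. ∎

### E. Proof of Theorem 6

The lower bound is Example 1. For the upper bound, we use the classical Lur'e-type function

$$\Phi(y)=\sum_i\Phi_i(y_i),\qquad\Phi_i(z)=\int_0^zg_i(s)\,ds.$$

It is convex and nonnegative, and $u\in\partial\Phi(y)$ almost everywhere. By the chain rule and Lemma 1,

$$\frac d{dt}\Phi(y)=u^T\dot y\le-\|u\|^2.\tag{13}$$

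Fix $T,\gamma>0$. Put $\ell=\int_0^T\|u\|dt<\infty$ and $B(t)=\{i:|y_i(t)|>\gamma\}$. Let $\Omega$ be the set of times in $[0,T]$ at which $u\in\partial\Phi(y)$ and $\|u_B\|\le\|u\|/(4\kappa)$.

At almost every time outside $\Omega$, (4) gives $\|u\|\le4\kappa\,y^Tu/\gamma$. Therefore

$$\int_{[0,T]\setminus\Omega}\|u\|\,dt\le\frac{4\kappa}\gamma\big(f(x_0)-f^*\big).\tag{14}$$

For $j\in\mathbb Z$, let $t_j=\inf\{t\in\Omega:\|u(t)\|\le2^{-j}\}$, with $t_j=T$ if the set is empty. These times are nondecreasing in $j$. If $t_j<T$, closedness of the graph of $\partial\Phi$ provides $v^j\in\partial\Phi(y(t_j))$ with

$$\|v^j\|\le2^{-j},\qquad\|v^j_{B(t_j)}\|\le2^{-j}/(4\kappa).$$

Since $u$ is bounded, $t_j$ is the infimum of $\Omega\cup\{T\}$ for all sufficiently negative $j$. If $t_\infty=\lim_{j\to\infty}t_j<T$, then $0\in\partial\Phi(y(t_\infty))$, so the solution rests at $x^*$ after $t_\infty$. Hence the intervals $I_j=(t_j,t_{j+1})$ carry all the effort spent in $\Omega$.

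On $\Omega\cap I_j$, we have $\|u\|>2^{-j-1}$. We apply (13), then use convexity of $\Phi_i$ for $i\in B(t_j)$ and nonnegativity for the other indices. Since $\|\dot y\|\le\kappa\|u\|$,

$$\begin{aligned}\int_{\Omega\cap I_j}\|u\|\,dt&\le2^{j+1}\big(\Phi(y(t_j))-\Phi(y(t_{j+1}))\big)\\&\le2^{j+1}\sum_{i\notin B(t_j)}\Phi_i(y_i(t_j))+\frac12\int_{I_j}\|u\|\,dt.\end{aligned}\tag{15}$$

If $z$ lies strictly between $0$ and $y_i(t_j)$, monotonicity gives $|g_i(z)|\le|v_i^j|\le2^{-j}$. Thus, for each $i$,

$$\sum_{j:\ t_j<T,\ i\notin B(t_j)}2^{j+1}\Phi_i(y_i(t_j))\le\int_{-\gamma}^{\gamma}|g_i(z)|\sum_{j:\ 2^j\le1/|g_i(z)|}2^{j+1}\,dz\le8\gamma.$$

Sum (15) over $j$ and add (14). With $R=\|x_0-x^*\|$ and $f(x_0)-f^*\le\kappa R^2/2$, we obtain

$$\ell\le8n\gamma+\frac\ell2+\frac{2\kappa^2R^2}\gamma.$$

Taking $\gamma=\kappa R/(2\sqrt n)$ gives $\ell\le16\kappa\sqrt n\,R$ for every $T$. ∎
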